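# The Computational Limit of Collaborative Ranking

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Collaborative ranking needs no model for the link between latent scores and preferences: minimizing a nonconvex pairwise loss is consistent as soon as each query displays two items. We determine how much of this accuracy is attainable in polynomial time. Suppose that the Bayes ranker has $K$ latent factors and that each query displays $T$ items with binary feedback. Under a subexponential lattice hardness assumption, no polynomial-time method improves on the worst-case regret of random ordering when $T\le K$. When $T$ exceeds a constant multiple of $K\log(2K)$, the optimal polynomial-time regret is $K^{3/2}/T^2$, up to powers of $\log T$. The upper bound is unconditional. It allows unknown item and query factors, and an arbitrary monotone link and item distribution for every query, with no margin, norm, or incoherence condition. The limit is set by the length of the lists, and polynomially many additional lists cannot remove it.

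**KEYWORDS:** Bipartite ranking; Chebyshev polynomials; Computational–statistical gap; Latent factor models; Learning with errors; Moment matching.

## 1. Introduction

A booking site observes a great many queries, but each one yields only a short list of items with binary feedback. Collaborative methods pool these lists by describing queries and items through a few latent factors. Such a description is often credible only as an ordering, because users who agree on the order of two hotels may book them at very different rates.

Dai et al. (2020) formulated this problem as bipartite ranking with a latent factor ranking function. Their regret bound applies to a global minimizer of a criterion that is nonconvex in both its ψ-loss and its factorization. Their algorithm is guaranteed to reach a coordinatewise minimizer. This leaves open what regret any efficient algorithm can guarantee.

Existing efficient methods rely on further structure. Convex surrogate bounds (Agarwal 2014) are useful when the model approximates the minimizer of the surrogate risk, which is more than getting the order right. Convex relaxations of collaborative ranking use a specified link or a surrogate risk (Lu and Negahban 2015; Park et al. 2015). A single unknown Lipschitz link can be learned (Kalai and Sastry 2009; Kakade et al. 2011; Ganti, Balzano, and Willett 2015). Gunasekar, Koyejo, and Ghosh (2016) and Katz-Samuels and Scott (2018) allow user-specific links under additional structural and sampling conditions. The closest computational results concern halfspaces with Massart noise, which correspond to lists of length two. There the noise bound is attainable efficiently (Diakonikolas, Gouleakis, and Tzamos 2019; Chen et al. 2020), whereas attaining the Bayes risk is hard (Diakonikolas et al. 2022; Nasser and Tiegel 2022). These results do not say what longer lists buy.

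In this article, we answer that question. Let $\mathcal E(K,T)$ be the smallest pairwise regret that a polynomial-time algorithm can guarantee with $K$ factors and lists of length $T$. Under a lattice assumption, we prove that

$$
\mathcal E(K,T)=\frac18\quad\text{for }2\le T\le K,\qquad
\mathcal E(K,T)=\widetilde\Theta\Big(\frac{K^{3/2}}{T^2}\Big)\quad\text{for }T\ge CK\log(2K),
$$

where $\widetilde\Theta$ hides powers of $\log T$. The value $1/8$ is the worst-case regret of random ordering. Without the computational restriction, the corresponding limit is zero for every $T\ge2$.

Computationally, we use the reweighting and cutting-plane approach of Cohen (1997) and Chen et al. (2020). The new step is to weight each pair by a square estimated from the rest of its list. One matrix calculation then searches over all such weights, and the factors never have to be estimated. Theoretically, we use the duality between polynomial approximation and moment matching (e.g., Wu and Yang 2019), sample compression (Littlestone and Warmuth 1986), and the secret sharing idea of Shamir (1979). The reduction builds on the rejection sampling of Bruna et al. (2021) and on polynomial lifting as in Diakonikolas et al. (2022) and Tiegel (2023).

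Section 2 introduces the model and the proposed criterion. Section 3 gives the algorithm, Section 4 states the bounds, and Section 5 discusses their scope. All proofs are in the supplementary materials that follow.

## 2. Method

A query $Q=(Q_1,\dots,Q_G)$ has $G$ discrete attributes, with $Q_g\in\{1,\dots,n_g\}$, and has an arbitrary distribution. Given $Q=q$, a list $(X_t,Y_t)_{t=1}^T$ consists of independent and identically distributed pairs. The item $X_t$ is drawn from a catalog $\{1,\dots,M\}$ with probabilities $\pi_q(j)$, and $Y_t\in\{0,1\}$ has conditional mean $\eta_q(X_t)$. We observe $N$ independent queries with their lists.

### 2.1. Ranking Loss Function

A ranker assigns to each query a strict ordering $\prec_q$ of the catalog, where $j\prec_q j'$ means that $j$ is ranked lower. Its pairwise loss is $P(Y_1>Y_2,\ X_1\prec_Q X_2)$. The excess over the Bayes loss is

$$
\mathrm{Reg}(\prec)=E\,\mathrm{Reg}_Q,\qquad
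\mathrm{Reg}_q=\sum_{j\prec_q j'}\pi_q(j)\pi_q(j')\big(\eta_q(j)-\eta_q(j')\big)_+ .
$$

Up to the factor $1-1/T$, this is the pairwise regret of Dai et al. (2020).

### 2.2. Collaborative Ranking Function

For unknown vectors $b_j,a^g_l\in\mathbb R^K$, let $f^*(q,j)=\sum_{g=1}^G b_j'a^g_{q_g}$. Our only modeling condition is that $f^*$ is a Bayes ranker: for queries and items of positive probability,

$$
\eta_q(j)>\eta_q(j')\quad\Longrightarrow\quad f^*(q,j)>f^*(q,j').\tag{1}
$$

The ranking function of Dai et al. also has a term $\beta'z$. If the covariate $z$ takes finitely many values, this term is covered by treating each item–covariate pair as an item and adding one factor.

We fit an unfactorized score $f_w(q,j)=\sum_g w_{g,q_g,j}=w'x(q,j)$, where $x(q,j)\in\{0,1\}^d$ and $d=M\sum_g n_g$. Ties are broken by item index.

### 2.3. Proposed Method

Let $T\ge6$ and $m=\lfloor T/3\rfloor$. Take three disjoint blocks of $m$ positions in the list, the first being $1,\dots,m$. Fix a ranker. The *pattern* $\Pi$ records the items in the first two blocks, their relative order under $\prec_Q$, and the responses in the second block. Define $\Pi'$ likewise from the first and third blocks. There are at most $(MT)^T$ patterns. Let $\Gamma$ be the symmetric matrix, indexed by patterns, with quadratic form

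$$
h'\Gamma h=E\big[(Y_1-Y_2)\,I(X_1\prec_Q X_2)\,h(\Pi)h(\Pi')\big].
$$

**Lemma 1 (Square weights).** Let $\bar h=E\{h(\Pi)\mid Q,X_1,\dots,X_m\}$. Then

$$
h'\Gamma h=E\big[\{\eta_Q(X_1)-\eta_Q(X_2)\}\,I(X_1\prec_Q X_2)\,\bar h^2\big].\tag{2}
$$

In particular, $\Gamma$ is negative semidefinite for a Bayes ranker.

We call a ranker *$\epsilon$-stable* if the largest eigenvalue of $\Gamma$ is at most $\epsilon$. The proposed method is to find a stable ranker.

## 3. Polynomial-Time Computation

For an ellipsoid $\mathcal B=\{w_0+\Sigma^{1/2}z:\|z\|\le1\}$, write

$$
\|u\|_{\mathcal B}=\sup_{w\in\mathcal B}|w'u|=|w_0'u|+(u'\Sigma u)^{1/2}.
$$

Matrix inequalities refer to the semidefinite order. Each estimate below uses fresh lists.

**Algorithm 1 (Stable ranking).**

*Step 1 (Initialization).* Specify $\epsilon,\kappa>0$. Let $\mathcal B$ be the ball of radius $2d\cdot d!$ about the origin.

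*Step 2 (Candidate).* Compute a rational matrix $B$ with $BB'\le\Sigma\le4BB'$. Set $w=w_0+B\zeta$, where the coordinates of $\zeta$ are independent and uniform on the multiples of $\kappa$ in $[-(d+1)^{-2},(d+1)^{-2}]$.

*Step 3 (Check).* Form the symmetrized sample version $\widehat\Gamma$ for $f_w$. If $\widehat\Gamma\le5\epsilon I$, return $f_w$. Otherwise find $h$ with $1/2\le\|h\|^2\le1$ and $h'\widehat\Gamma h\ge5\epsilon\|h\|^2$.

*Step 4 (Cut).* With $u=x(Q,X_2)-x(Q,X_1)$, let $\widehat v$ be the sample mean of

$$
(Y_1-Y_2)\,h(\Pi)h(\Pi')\,I\big(u\ne0,\ w'u\ge\kappa\|u\|_{\mathcal B}\big)\,\frac{u}{w'u}.\tag{3}
$$

*Step 5 (Iteration).* Update $\mathcal B$ by a shallow ellipsoid cut with normal $\widehat v$, and return to Step 2.

**Lemma 2 (Convergence).** Under (1), for a suitable $\kappa$ and suitable sample sizes, Algorithm 1 returns a $6\epsilon$-stable ranker with probability at least $1-\epsilon$. Its time and sample size are polynomial in $d$, $(MT)^T$, and $1/\epsilon$.

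## 4. Theory

Let $\gamma=M+\sum_g n_g$ measure the size of the problem. For fixed $K$ and $T$, call a randomized algorithm *efficient* if its time, its sample size, and the time to evaluate its output ranker are polynomial in $\gamma$. We use two assumptions.

**Assumption A (Correct ordering).** The model of Section 2 holds, and (1) is satisfied with $K$ factors.

**Assumption B (Continuous learning with errors).** Let $v$ be a uniformly random unit vector in $\mathbb R^n$. Consider independent samples $(\mathbf x,\ \sqrt n\,v'\mathbf x+e\bmod 1)$, where $\mathbf x\sim N(0,I_n)$ and $e\sim N(0,n^{-10})$. No algorithm running in time $\exp\{O(\sqrt n\log^2n)\}$ distinguishes these, with advantage bounded away from zero, from samples whose second component is uniform and independent of $\mathbf x$.

For these parameters, Bruna et al. (2021) give a quantum reduction from worst-case lattice problems with polynomial approximation factors. The best known algorithms for those problems take exponential time. Subexponential assumptions of this kind are also used by Diakonikolas et al. (2022) and Tiegel (2023).

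Define $\mathcal E(K,T)$ as the infimum of all $\rho$ such that some efficient algorithm has expected regret at most $\rho$ on every model satisfying Assumption A. For comparison, exact minimization of the empirical pairwise loss over $w$ has expected regret $O(\sqrt{d/N})$ for every $T\ge2$, by the Vapnik–Chervonenkis inequality.

**Theorem 1 (Upper bound).** There are an absolute constant $C$ and constants $c_T>0$ with the following property. If Assumption A holds and $T\ge CK\log(2K)$, then Algorithm 1 with $\epsilon=c_TM^{-T}$ is efficient and has expected regret at most

$$
\frac{C(K+\log^2T)^{3/2}\log^6T}{T^2}.
$$

The algorithm does not use the value of $K$.

**Theorem 2 (Lower bound).** Under Assumption B, $\mathcal E(K,T)=1/8$ for $2\le T\le K$. For $T>K$, $\mathcal E(K,T)\ge cK^{3/2}/T^2$, where $c>0$ is an absolute constant. These bounds hold even when the item factors are known.

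**Corollary 1 (Required list length).** Under Assumption B, for $0<\rho<1/8$, the shortest list length at which an efficient algorithm attains regret $\rho$ is

$$
K+K^{3/4}\rho^{-1/2},
$$

up to a constant and a power of $\log(K/\rho)$.

The transition is abrupt. As $T$ grows from $K$ to $CK\log(2K)$, the optimal regret falls from $1/8$ to roughly $K^{-1/2}$.

The exponents have the following origin. Chebyshev polynomials amplify a violation of size $\rho$ by $\exp(cT\sqrt\rho)$, while guessing the misplaced items costs about $e^K$. This alone gives $K^2/T^2$. However, a set that is expensive to guess must alternate with its complement about $K$ times along the current ordering, and a monotone probability can rise by at most one in total. A product test over the alternations therefore gains a factor $\sqrt K$. Theorem 2 shows that no further power of $K$ can be gained.

## 5. Discussion

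When only the ordering is modeled, global minimization of a ranking loss gives a guarantee that efficient algorithms cannot match at a fixed list length, provided Assumption B holds. The two sources of nonconvexity play different roles. Theorem 2 holds with known item factors and Theorem 1 with unknown ones, so the factorization changes the attainable regret by at most logarithmic factors.

The results have limits. The exponent in the running time grows with $T$, so Algorithm 1 establishes attainability and is not proposed for practical use. Theorem 1 does not cover continuous query–item covariates. The exact logarithmic factors and the window $K<T<CK\log(2K)$ remain open.

## Supplementary Materials

Unnumbered constants $c,C>0$ are absolute and may change from line to line.

### S.1. Proofs of Lemmas 1 and 2

Given $Q,X_1,\dots,X_m$, the variables $Y_1-Y_2$, $\Pi$, and $\Pi'$ are independent, and the last two have the same law. This proves Lemma 1.

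For Lemma 2, we use the shallow-cut ellipsoid theorem (Grötschel, Lovász, and Schrijver 1988, Section 3.3). Let $\mathcal W\subset\mathbb R^d$ be closed, convex, and contained in a ball of known radius $R$. Suppose an oracle, given an ellipsoid $\mathcal B$, either stops or returns $v\neq0$ such that

$$
v'\tilde w\le v'w_0+(v'\Sigma v)^{1/2}/(d+1)\qquad\text{for all }\tilde w\in\mathcal W\cap\mathcal B.\tag{4}
$$

Then, in oracle time polynomial in $d$, $\log R$, and $\log(1/\delta)$, the method either reaches a stop or encloses $\mathcal W$ in an ellipsoid of volume at most $\delta$.

Let $\mathcal W$ consist of all $w$ with $\|w\|\le2d\cdot d!$ such that $f_w(q,j)-f_w(q,j')\ge0$ whenever the premise of (1) holds. These inequalities have coefficients in $\{0,\pm1\}$, and by (1) they are feasible with right side $1$. Cramer's rule gives such a solution with entries bounded by $d!$. Thus $\mathcal W$ contains a ball of radius $d^{-1/2}$, and a valid oracle must stop after polynomially many calls.

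Consider one call. The matrix $B$ and the vector $h$ can be found by symmetric Gaussian elimination and approximate rescaling. Fix $u\ne0$. If $|w_0'u|\ge(u'\Sigma u)^{1/2}$, then $|w'u|\ge\|u\|_{\mathcal B}/4$. Otherwise $\|u\|_{\mathcal B}\le4\sqrt d\|B'u\|_\infty$, and conditioning on all but one coordinate of $\zeta$ gives

$$
P_\zeta(|w'u|<\kappa\|u\|_{\mathcal B})\le Cd^{5/2}\kappa .
$$

By Markov's inequality, an inverse polynomial $\kappa$ ensures, with any prescribed inverse polynomial failure probability, that pairs with $u\ne0$ and $|w'u|<\kappa\|u\|_{\mathcal B}$ have probability at most $\epsilon$.

Let $v$ be the mean of (3). The vector (3) has $\|\cdot\|_{\mathcal B}$-norm at most $1/\kappa$, and this norm is within a factor $\sqrt2$ of a Hilbert norm. By Chebyshev's inequality, polynomial sample sizes give $\|\widehat\Gamma-\Gamma\|\le\epsilon$ and $\|\widehat v-v\|_{\mathcal B}\le\epsilon/3$, again with inverse polynomial failure probability.

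On these events, a returned ranker is $6\epsilon$-stable. If none is returned, then $h'\Gamma h\ge2\epsilon$, so $v'w\ge\epsilon$. Conditioning as in Lemma 1 shows that $v'\tilde w\le0$ for $\tilde w\in\mathcal W$. Hence

$$
\widehat v'\tilde w\le\epsilon/3<2\epsilon/3\le\widehat v'w\qquad\text{for }\tilde w\in\mathcal W\cap\mathcal B.
$$

Since $\|\zeta\|\le1/(d+1)$, the vector $\widehat v$ satisfies (4). A union bound over the calls completes the proof. If the time bound is exceeded, we return an arbitrary ranker. ∎

### S.2. Proof of Theorem 1

Put $L=\log T$. By enlarging $C$ in the theorem, we may assume that $T$ exceeds any required absolute constant. Until the last step, fix a query $q$ and its ordering, and omit $q$ from $\pi$, $\eta$, and $\prec$.

An *interval* is a set of consecutive items, and a *cut* is an initial interval. Write $S\prec S'$ if every item of $S$ is below every item of $S'$. For a level $\eta_0\in[0,1]$, define

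$$
\mu(S)=\sum_{j\in S}\pi(j)\eta(j),\qquad \sigma(S)=\mu(S)-\eta_0\pi(S).
$$

Note that $|\sigma(S)|\le\pi(S)$.

**Lemma S1 (One level suffices).** There are a level $\eta_0$, a cut $D$, and $u\ge0$ such that, with $H=\{j:\eta(j)>\eta_0\}$,

$$
\sigma(D\cap H)\ge u,\qquad\sigma(D^c\cap H^c)\le-u,\qquad\mathrm{Reg}_q\le4Lu+T^{-2}.
$$

*Proof.* Arrange the items in order as subintervals of $[0,1]$ with lengths $\pi(j)$, so that $\mathrm{Reg}_q=\iint_{x<x'}(\eta(x)-\eta(x'))_+$. Let $u$ be the maximum, over $x_0$ and $\eta_0$, of the smaller of

$$
\int_0^{x_0}(\eta-\eta_0)_+\qquad\text{and}\qquad\int_{x_0}^1(\eta_0-\eta)_+ .
$$

An item contributes to at most one of these integrals. Hence the maximizing $x_0$ can be taken between items, which defines $D$.

For any $x_0$, continuity gives a level at which the two integrals are equal, so that their sum is at most $2u$. Apply this at the midpoint of a dyadic interval of length $2^{-i}$. The pairs in that interval separated by the midpoint contribute at most $2^{-i}u$ to the regret. Each dyadic generation therefore contributes at most $u$. The pairs left after $\lceil2\log_2T\rceil$ generations contribute at most $T^{-2}$. ∎

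**Lemma S2 (Simplify or alternate).** Let $\sigma$ be any signed measure on the ordered catalog, let $\sigma(S)\ge u>0$, and let $k\ge2$ be even. At least one of the following holds.

(a) A union $S'$ of at most $k$ intervals, lying between the extreme items of $S$, has $\sigma(S')\ge u/8$.

(b) There are between $k/8$ and $k$ disjoint intervals $I$, each with $\sigma(I\cap S)\ge u/(2k)$ and $\sigma(I\setminus S)\le-u/(2k)$.

*Proof.* Scan upward from the lowest item of $S$, closing an interval $I$ as soon as $v_I=\sigma(I\cap S)\ge u/k$. Stop when $\sum v_I\ge u/2$. This happens because an unfinished interval carries less than $u/k$, and it takes at most $k/2$ intervals.

Call $I$ good if it has a subinterval of $\sigma$-measure at least $v_I/2$. If $v_I\ge2u/k$, its last item is such a subinterval. If the good intervals have $\sum v_I\ge u/4$, then (a) holds. Otherwise more than $k/8$ intervals are not good. Each of them has $\sigma(I)<v_I/2$, which gives (b). ∎

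**Lemma S3 (Guessing from unlabeled items).** Let $\delta=T^{-4}$.

(a) Draw $X\sim\pi$, and choose $\{j\prec X\}$ or $\{j\preceq X\}$ by a fair coin. For any cut $D$, the result differs from $D$ on mass at most $\delta$ with probability at least $\delta/2$.

(b) There is a rule, depending only on the factors $b_j$, that maps $K+1$ draws from $\pi$ and $K+1$ fair signs to a set of items. For any $H=\{\eta>\eta_0\}$, the result differs from $H$ on mass at most $\delta$ with probability at least $T^{-CK}$.

*Proof.* For (a), suppose $\pi(D)\ge1/2$. It suffices that $X$ fall in the shortest final segment of $D$ with mass at least $\delta$, and that the coin select $\{j\preceq X\}$. The other case is symmetric.

For (b), given items $j_i$ and signs $s_i$, find the minimum-norm $\theta\in\mathbb R^{K+1}$ with $s_i\theta'(b_{j_i},1)\ge1$ for all $i$. Output $\{j:\theta'(b_j,1)>0\}$, or the empty set if the program is infeasible.

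To analyze the rule, apply it to $n_0=\lceil2(K+1)/\delta\rceil$ draws signed by membership in $H$. The program is feasible by (1). By the optimality conditions and Carathéodory's theorem, some $K+1$ of the constraints give the same solution. A leave-one-out argument then bounds its expected error by $(K+1)/(n_0+1)\le\delta/2$. Thus its error is at most $\delta$ with probability at least $1/2$. A union bound over positions and signs shows that the original rule succeeds with probability at least $(2n_0)^{-K-1}/2$. ∎

We next construct the polynomial tests. Degrees refer to the variables $\pi(S)$ and $\mu(S)$. For $S\prec S'$, put

$$
s=\pi(S)+\pi(S'),\qquad R=R(S,S')=\mu(S)\pi(S')-\mu(S')\pi(S).
$$

Since $|R|\le s^2/4$, the equation $\lambda^2-s\lambda-R=0$ has real roots $\lambda_-\le\lambda_+$. They satisfy

$$
|\lambda_-|\le s,\qquad|\lambda_-|\le\lambda_+\le3s/2.
$$

Both lie in $[0,1]$ if $R\le0$, whereas $\lambda_-<0$ if $R>0$. A symmetric polynomial of degree $i$ in the roots is a polynomial of degree at most $i$ in our variables. Also,

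$$
\sigma(S)\ge\tau>0,\quad\sigma(S')\le-\tau\qquad\Longrightarrow\qquad R\ge\tau s,\quad\lambda_-\le-\tau/2.\tag{5}
$$

Let $U_i$ be the Chebyshev polynomial of the second kind. Put $V_\pm=U_{\lfloor m/4\rfloor}(1-\lambda_\pm)$ and

$$
\chi(S,S')=R\,(1+V_+^2)(1+V_-^2)=R\,\{(1-V_+V_-)^2+(V_++V_-)^2\}.\tag{6}
$$

The two polynomials squared on the right have degree at most $m/2$.

**Lemma S4 (Pair test).** We always have $\chi\ge-4$. If $\lambda_-=-y<0$, then $\chi\ge y^2\exp(T\sqrt y/7)$.

*Proof.* On $[0,1]$, $\lambda U_i(1-\lambda)^2\le1$. Since $R=-\lambda_+\lambda_-$, this gives the first claim. For the second, use $R\ge y^2$, $U_i(\cosh t)\ge e^{it}$, and $\operatorname{arcosh}(1+y)\ge\sqrt y$ for $y\le1$. ∎

Fix $\tau_0=C_0L^2/T^2$ such that $\lambda_-\le-\tau_0$ implies $\chi\ge3T^2$. For an ordered system of at most $T$ groups of items, let $\Xi$ be the sum of $\chi$ over all pairs of groups. Then

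$$
\Xi\ge-2T^2\ \text{ always},\qquad\Xi\ge1\ \text{ if some pair has }\lambda_-\le-\tau_0.\tag{7}
$$

**Lemma S5 (Product test).** Consider groups

$$
A_0\prec A_1\prec B_1\prec\cdots\prec A_r\prec B_r\prec B_0,\qquad r\ge1.
$$

Write $p_A=\sum_{l=0}^r\pi(A_l)$, $p_B=\sum_{l=0}^r\pi(B_l)$, $p=p_A+p_B$, and $s_l=\pi(A_l)+\pi(B_l)$. Let $r^2\tau_0\le\nu\le1$ and $\alpha,\beta\ge\nu$. There is a polynomial $\Phi$ of degree at most $Cr/\sqrt\nu$, with coefficients depending only on $r,\nu,\alpha,\beta$, that has the following properties.

(a) If every pair of groups has $\lambda_-\ge-\tau_0$, then $|\Phi|\le1$.

(b) Suppose that $\sigma(A_l)\ge\tau$ and $\sigma(B_l)\le-\tau$ for all $l$, where $r^{3/2}\tau\ge C\nu$. Suppose also that

$$
\pi(A_0)\ge\frac{p_A}4,\quad\pi(B_0)\ge\frac{p_B}4,\quad \min_l s_l\ge\frac p{4r},\quad\frac{\alpha}{p_A+\nu},\ \frac{\beta}{p_B+\nu}\in[1,2].\tag{8}
$$

Then $\Phi\ge e^r$.

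*Proof.* For $a>0$, let $i=\max(1,\lfloor a^{-1/2}\rfloor)$ and $\phi_a(x)=\{U_{i-1}(1-x)/i\}^2$. The formula $U_{i-1}(\cos t)=\sin(it)/\sin t$ and its hyperbolic counterpart give

$$
\phi_a(x)\ge c\quad(x\le a),\qquad\phi_a(x)\le\frac{Ca}{a+|x|}\quad(-a\le x\le3/2).\tag{9}
$$

Let $R_l=R(A_l,B_l)$, and let $\lambda_\pm$ be the roots for $(A_0,B_0)$. Put $P_\nu=(\pi(A_0)+\nu)(\pi(B_0)+\nu)$. For a large absolute constant $C_*$, define

$$
Z=\frac{r^3P_\nu\,\phi_\alpha(p_A)^2\phi_\beta(p_B)^2\{\phi_\nu(\lambda_-)+\phi_\nu(\lambda_+)\}}{C_*\,\nu\,\alpha\beta(\alpha+\beta)},\qquad\Phi=Z^r\prod_{l=1}^rR_l .
$$

The degree bound is immediate. With $\bar R=\prod_{l=1}^r|R_l|^{1/r}$, we have $|\Phi|^{1/r}=Z\bar R$.

(a) Every pair of groups satisfies $R\le2\tau_0s$. For groups $S\prec S'$ of positive mass, this says

$$
\frac{\mu(S)-2\tau_0}{\pi(S)}\le\frac{\mu(S')+2\tau_0}{\pi(S')}.
$$

Taking running maxima of the left side, starting from zero, gives nondecreasing numbers $g(S)\in[0,1]$ with $|\mu(S)-\pi(S)g(S)|\le2\tau_0$ for every group. Put $\Delta_l=g(B_l)-g(A_l)\ge0$. Then

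$$
\sum_{l=1}^r\Delta_l\le\Delta_0\le1,\qquad|R_l+\pi(A_l)\pi(B_l)\Delta_l|\le2\tau_0s_l.\tag{10}
$$

With $m_l=\min\{\pi(A_l),\pi(B_l)\}$, this gives $|R_l|\le s_l(m_l\Delta_l+2\tau_0)$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities yield

$$
\bar R\le\frac pr\Big(\frac1r\sum_{l=1}^r\sqrt{m_l\Delta_l}+\sqrt{2\tau_0}\Big)^2
\le\frac pr\Big(\frac{2\min(p_A,p_B)\Delta_0}{r^2}+4\tau_0\Big)
\le\frac{4(p_Ap_B\Delta_0+p\nu)}{r^3}.
$$

By (10) with $l=0$ and $|R_0|\le2p|\lambda_-|$, we have $P_\nu\Delta_0\le3(p+\nu)(|\lambda_-|+\nu)$. Therefore

$$
r^3P_\nu\bar R\le16(p_A+\nu)(p_B+\nu)(p+\nu)(|\lambda_-|+\nu).
$$

The product of the first three parentheses is at most $\alpha\beta(\alpha+\beta)(1+p_A/\alpha)^2(1+p_B/\beta)^2$. Since $\lambda_-\ge-\nu$ and $\lambda_+\ge|\lambda_-|$, the upper bounds in (9) give $Z\bar R\le1$ for large $C_*$.

(b) By (5), $\bar R\ge\tau p/(4r)$ and $\lambda_-<0$. Also $p\ge r\tau$. From (8) and (9),

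$$
Z\bar R\ge\frac{c\,r^2\tau p}{\nu(p+\nu)}\ge\frac c2\min\Big(\frac{r^2\tau}{\nu},\frac{r^3\tau^2}{\nu^2}\Big)\ge e.\qquad∎
$$

**Completion of the proof.** We choose large absolute constants $C_1,\dots,C_5$ in that order. Let $k_-$ and $k_+$ be the smallest powers of $4$ that are at least $C_1L^2$ and $\max(K,k_-)$, respectively. For each power $k$ of $4$ between them, set

$$
\ell=C_3kL,\qquad\nu=(C_4\ell/T)^2,\qquad\epsilon_0=C_5L^5/T^2 .
$$

The hypothesis on $T$ ensures that $\nu\le1$ and $12k\le m-2$.

*Step 1: A family of tests.* Using the items $X_3,\dots,X_m$ and Lemma S3, guess $10k$ cuts and sort them. If $k=k_+$, also guess a set $H$; otherwise take $H$ empty. The cuts give $10k+1$ intervals, and $H$ splits each into two cells.

A *design* specifies an integer $0\le r\le k$, two powers of two $\alpha,\beta\in[\nu,4]$, and an assignment of some cells to $2r+2$ ordered groups. Cells of earlier groups must belong to strictly earlier intervals. There are at most $T^{Ck}$ designs. Put $W=1$ if $r=0$, and $W=\Phi^{2\lceil\ell/r\rceil}$ otherwise. For large $C_4$, Lemma S5 applies and $W$ is the square of a polynomial of degree at most $m/2$.

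By (7) and Lemma S5(a), $W\Xi\ge-2T^2$ for every guess and design. Let $\Psi_k(q)$ be the mean of $W\Xi$ over the guess and a uniformly chosen design.

For any prescribed $10k$ cuts, and any prescribed level set if $k=k_+$, all guesses are accurate to mass $T^{-4}$ with probability at least $T^{-Ck}$. Sorting preserves this accuracy because cuts are nested. On this event, at most $T^{-3}$ of the mass changes cells. Choose $C_2$ so that the probability of this event, divided by the number of designs, is at least $e^{-C_2kL}$.

*Step 2: Large regret makes some test large.* Put $\rho=4Lk_+^{3/2}\epsilon_0+T^{-2}$, and suppose that $\mathrm{Reg}_q>\rho$. Lemma S1 gives sets $S^+\prec S^-$ with $\pm\sigma(S^\pm)\ge k_+^{3/2}\epsilon_0$.

Apply Lemma S2 to $S^+$ with $k=k_+$ and $u=k^{3/2}\epsilon_0$. Whenever (a) holds, replace the set by $S'$ and $k$ by $k/4$. The relation $u=k^{3/2}\epsilon_0$ is preserved because $4^{3/2}=8$. Continue through $k=k_-$, unless (b) occurs first. Do the same for $S^-$ with the measure $-\sigma$.

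Suppose first that (b) occurs at some $k$. Each of its intervals has a positive part and a negative part. Taking these alternately gives $k/16$ pairs

$$
A'_1\prec B'_1\prec A'_2\prec B'_2\prec\cdots,\qquad\sigma(A'_l)\ge\sqrt k\,\epsilon_0/2,\quad\sigma(B'_l)\le-\sqrt k\,\epsilon_0/2 .
$$

These sets are described by at most $10k$ cuts, together with $H$ if $k=k_+$. After an accurate guess, the corresponding guessed sets satisfy the same inequalities with bound $\tau=\sqrt k\,\epsilon_0/4$.

Their masses lie in $[T^{-2},1]$, so the pairs fall into $O(L^2)$ dyadic classes according to their two masses. For large $C_1$, one class contains $3r$ pairs with $r\ge\max(1,ck/L^2)$. Merge its first $r$ positive sets into $A_0$, merge its last $r$ negative sets into $B_0$, and keep the middle $r$ pairs. This is a design, and it satisfies (8) for suitable $\alpha,\beta$. For large $C_5$,

$$
r^{3/2}\tau\ge ck^2\epsilon_0/L^3\ge C\nu,\qquad\tau\ge2\tau_0 .
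$$

Lemma S5(b), (5), and (7) now give $W\Xi\ge e^\ell$.

Suppose instead that (b) never occurs. We end with two ordered sets, each a union of at most $k_-$ intervals. After an accurate guess with $k=k_-$, they satisfy the premise of (5) with $\tau\ge cC_5L^8/T^2$. Use the design with $r=0$. Since $\ell=O(L^3)$, Lemma S4 again gives $W\Xi\ge e^\ell$ for large $C_5$.

There are fewer than $T$ values of $k$. With $C_3\ge C_2+6$, we have therefore shown that, for every query,

$$
\sum_k\Psi_k(q)\ge T^6I(\mathrm{Reg}_q>\rho)-2T^3.\tag{11}
$$

*Step 3: Stability bounds the tests.* By (6), $W\Xi$ is a sum of terms $R(S,S')F^2$, where $F$ is a polynomial of degree at most $m$. Estimate each monomial of $F$ without bias, using distinct positions in the second block, and call the result $\widehat F$.

With the coins and the design fixed, group membership is determined by item identities and relative order. Hence $h=I(X_1\in S,\ X_2\in S')\widehat F$ is a function of the pattern. It depends on the true item factors, which is permitted because stability covers every $h$. The guesses do not use $X_1$ or $X_2$, so (2) gives

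$$
E\{R(S,S')F^2\}=h'\Gamma h .
$$

For a given $T$, only finitely many polynomials $F$ occur. Thus $\|h\|^2\le C_TM^T$, with $C_T$ depending only on $T$. For small enough $c_T\le T^{-2}$, every $6\epsilon$-stable ranker satisfies $E\sum_k\Psi_k(Q)\le1$. By (11), $P(\mathrm{Reg}_Q>\rho)\le3T^{-3}$. Together with Lemma 2, this bounds the expected regret by $\rho+3T^{-3}+\epsilon$, as required. ∎

### S.3. Proofs of Theorem 2 and Corollary 1

Fix a finite catalog of distinct vectors $b_j\in\mathbb R^K$. Fix $\theta_0$ whose scores $\theta_0'b_j$ are distinct, and let $\prec_0$ be its ordering. A *law* is a distribution of one item and its response. It is *compatible* with $\theta$ if (1) holds for the scores $\theta'b_j$, and *monotone* if it is compatible with $\theta_0$. For a fixed law, compatibility is an open condition on $\theta$.

The monotone laws have nonempty interior in the simplex, and those with rational probabilities are dense among them. It follows that the powers $P^{\otimes T}$ of rational monotone laws span the symmetric tensors.

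**Lemma S6 (Reduction).** Let $P_1,\dots,P_J$ be rational laws compatible with $\theta_1,\dots,\theta_J$, and let $\alpha_1,\dots,\alpha_J$ be probability weights. Suppose that $\sum_s\alpha_sP_s^{\otimes T}$ is also a finite mixture of powers of monotone laws. Then, under Assumption B,

$$
\mathcal E(K,T)\ge\sum_s\alpha_s\,\mathrm{Reg}(\prec_0;P_s).
$$

*Proof.* Add a small weight on a finite spanning family of rational monotone laws, each paired with $\theta_0$. This changes the bound arbitrarily little, and makes the mixture property hold for all weights near $\alpha$. We may then take $\alpha$ positive and rational. These objects remain fixed as $n\to\infty$, and implied constants may depend on them.

*Step 1: Encoding a symbol.* Write $t(\mathbf x)=\sqrt n\,v'\mathbf x$ and $p_s=sn^{-3}$. To encode $s$, draw samples from the problem in Assumption B until the second component is within $n^{-5}$ of $p_s$ modulo one. Let $\mathbf x$ be the accepted vector. Draw $\varrho$ independently with density $(n^2/2)e^{-n^2|\varrho-1|}$, and output $\xi=\mathbf x/\varrho$. For uniform samples, the law of $\xi$ does not depend on $s$.

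For structured samples, fix $v$ and let $H(z)=P\{\operatorname{dist}(z+e,\mathbb Z)\le n^{-5}\}$. Since $t(\mathbf x)\sim N(0,n)$ before acceptance, the acceptance probability is $2n^{-5}(1+O(e^{-n}))$. Up to this normalizer and a factor independent of $s$, the density of $(\xi,\varrho)$ is

$$
g_\xi(\varrho)\,H(\varrho\,t(\xi)-p_s),\qquad g_\xi(\varrho)=e^{-n^2|\varrho-1|}\,|\varrho|^n\,e^{-\varrho^2\|\xi\|^2/2}.
$$

Except with probability $e^{-\Omega(n)}$, we have $\|\xi\|\le2\sqrt n$, $|\varrho-1|\le1/n$, and $\operatorname{dist}(t(\mathbf x)-p_s,\mathbb Z)\le n^{-4}$. According as the nearest integer is zero or not, the encoding is then

- *revealed*, meaning $|t(\xi)-p_s|\le4Jn^{-4}$; or
- *erased*, meaning $|t(\xi)|\ge1/2$ and $|\varrho-p_s/t(\xi)-1|\le1/3$.

For the analysis, condition on the event that $\|\xi\|\le2\sqrt n$ and the encoding is revealed or erased. Integrating $H$ over its central period shows that it is revealed with probability $(1+o(1))/\sqrt{2\pi n}$.

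For an erased $\xi$, substitute $z=\varrho-p_s/t(\xi)$. Its density is proportional to

$$
\int_{2/3}^{4/3}g_\xi\big(z+p_s/t(\xi)\big)\,H\big(z\,t(\xi)\big)\,dz .
$$

The function $\log g_\xi$ is $O(n^2)$-Lipschitz on $[1/2,3/2]$, and $p_s/t(\xi)=O(n^{-3})$. The densities of an erased $\xi$ under different symbols therefore agree within a factor $1+O(1/n)$.

*Step 2: Constructing a query.* Draw $s\sim\alpha$, a list from $P_s^{\otimes T}$, and $r=\lceil\sqrt n\log n\rceil$ independent encodings $\xi_1,\dots,\xi_r$ of $s$. All of them are erased with probability $o(1)$. Clip their coordinates to $[-n,n]$ and round to multiples of $n^{-6}$, obtaining $\bar\xi_l$. Under the conditioning, this changes $t$ by at most $n^{-5}$. Define

$$
D_{li}=(t(\bar\xi_l)-p_i)^2+n^{-8},\qquad
\theta=\Big(\prod_{l,i}D_{li}\Big)\Big(\theta_0+\frac1n\sum_{l,i}\frac{\theta_i}{D_{li}}\Big),
$$

where $l\le r$ and $i\le J$. This is a polynomial of degree at most $2J$ in each $\bar\xi_l$. There are at most $(n+1)^{2Jr}$ such monomials in the integer vectors $n^6\bar\xi_l$. Let the query attributes be the binary digits of the positive and negative parts of all these monomials. Then $\theta=\sum_ga^g_{Q_g}$ for suitable factors, and $\gamma=\exp\{O(\sqrt n\log^2n)\}$. Constructing the query does not require $v$.

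Given $v$, the query determines which encodings are revealed. If some encoding is revealed, it determines $s$. Its term with $i=s$ has $1/D_{ls}=\Omega(n^8)$, while the terms with $i\neq s$ total $O(rn^6)$. A positive multiple of $\theta$ is thus within $o(1)$ of $\theta_s$, and $\theta$ is compatible with $P_s$.

If all encodings are erased, a positive multiple of $\theta$ equals $\theta_0+O(r/n)$, and the posterior of $s$ is $\alpha+O(r/n)$. The conditional list distribution is then a mixture of powers of monotone laws, each compatible with $\theta$.

To make the list conditionally independent given the observed query, append $n$ fair bits with zero factors. For each full query value, independently select one component of its mixture, and fix that selection. Every resulting model satisfies Assumption A with the same $f^*$. Averaged over the selections, $N+1$ lists from this model have the distribution just analyzed, unless a query repeats. For $N$ polynomial in $\gamma$, repetitions and the conditioning in Step 1 together cost $o(1)$ in total variation. So does carrying out the sampling with polynomially many bits of precision and trials per encoding.

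*Step 3: Distinguishing.* Suppose an efficient learner guarantees regret $\rho$. Train it on $N$ constructed lists, and output $I(Y_1>Y_2,\ X_1\prec_QX_2)$ on one more. Let $L_s^*$ be the Bayes loss of $P_s$.

For structured samples, $f^*$ is optimal for $P_s$ unless all encodings are erased. The output therefore has mean at most $\sum_s\alpha_sL_s^*+\rho+o(1)$.

For uniform samples, the query is independent of its list. The list is a mixture of monotone product laws, so no ordering beats $\prec_0$. The output has mean at least $\sum_s\alpha_s\{L_s^*+\mathrm{Reg}(\prec_0;P_s)\}$. A value of $\rho$ below the stated bound would contradict Assumption B. ∎

We use Lemma S6 through duality. For a symmetric $T$-linear form $F$, write $F(P)=F(P,\dots,P)$. Let $\omega$ have finite support, let each $P_\omega$ be a rational law compatible with some $\theta_\omega$, and let each $P_\omega^\circ$ be monotone. Suppose that, for some $B>0$,

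$$
|EF(P_\omega)-EF(P^\circ_\omega)|\le B\quad\text{whenever }|F|\le1\text{ on monotone laws}.\tag{12}
$$

By finite-dimensional separation and the spanning property,

$$
EP_\omega^{\otimes T}-E(P^\circ_\omega)^{\otimes T}=\sum_ic_iN_i^{\otimes T}
$$

for finitely many rational monotone laws $N_i$, with $\sum|c_i|\le2B$. Comparing total masses gives $\sum c_i=0$. Move the terms with $c_i<0$ to the left, move $E(P_\omega^\circ)^{\otimes T}$ to the right, and normalize. Lemma S6 yields

$$
\mathcal E(K,T)\ge\frac{E\,\mathrm{Reg}(\prec_0;P_\omega)}{1+B}.\tag{13}
$$

**Lemma S7 (Extrapolation from monotone laws).** Let $\Lambda$ be a symmetric multi-affine function of $k$ laws on an ordered set of items. Suppose that $|\Lambda(P,\dots,P)|\le1$ for every monotone $P$ with $\eta\ge1/2$. Then $|\Lambda|\le(C\sqrt k)^k$ at every $k$-tuple of point masses.

*Proof.* By symmetry, order the items as $j_1\preceq_0\cdots\preceq_0j_k$. Let $N_i$ give item $j_i$ with response mean $\eta_i$, and put $g(\eta_1,\dots,\eta_k)=\Lambda(N_1,\dots,N_k)$. This function is multi-affine.

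If $1/2\le\eta_1\le\cdots\le\eta_k\le1$, the average $N_S$ over any nonempty $S\subset\{1,\dots,k\}$ is monotone. Polarization gives

$$
|g|=\Big|\frac1{k!}\sum_{S\neq\emptyset}(-1)^{k-|S|}|S|^k\Lambda(N_S,\dots,N_S)\Big|\le(2e)^k .
$$

For $a\in[1/2,3/4]$ and $b\in[1/8,1/4]$, this bound holds throughout the box $\eta_i\in[a+b(i-1)/k,\ a+bi/k]$. Taking differences, the mixed derivative $\partial_Sg$ at $(a+bi/k)_{i\le k}$ is at most $(2e)^k(16k)^{|S|}$ in absolute value.

This derivative is a polynomial of degree at most $k$ in $(a,b)$. The Chebyshev growth bound, applied in each variable, bounds it by $C^k(16k)^{|S|}$ at $(a,b)=(0,0)$ and $(1,0)$. Every binary vector differs from the all-zero or the all-one vector in at most $k/2$ coordinates. Taylor expansion from that vector has at most $2^k$ terms, each with $|S|\le k/2$. ∎

**Hidden responses.** Fix $r\ge1$, and let $\omega$ be a polynomial of degree less than $r$. Define a law $H_\omega$ as follows. Draw $t$ uniformly from $\{1,\dots,m_0\}$, draw a fair response $Y$, and take the item

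$$
b=\big(1,t,\dots,t^{r-1},\ \omega(t)+2Y-1\big)\in\mathbb R^{r+1}.\tag{14}
$$

Identifying $\omega$ with its coefficients, the vector $\theta_\omega=(-\omega,1)$ gives this item the score $2Y-1$. Let $H_\omega^\circ$ have the same item distribution and an independent fair response.

For every $\delta>0$, we can choose $m_0$ and a finite distribution of $\omega$ such that

$$
\|EH_\omega^{\otimes k}-E(H^\circ_\omega)^{\otimes k}\|_1\le\delta\qquad(k\le r).\tag{15}
$$

Indeed, for large $m_0$, the values $t_1,\dots,t_r$ are distinct with probability close to one. Let $D$ be a common denominator for the coefficients of all Lagrange basis polynomials on such nodes. Draw the coefficients of $\omega$ independently and uniformly from $D^{-1}\mathbb Z\cap[-A,A]$. Given distinct nodes, changing the responses has the same effect on the items as translating $\omega$ by a fixed lattice vector. As $A\to\infty$, this changes their distribution by $o(1)$ in total variation. The items and responses are thus asymptotically independent, which proves (15).

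**Short lists.** Let $2\le T\le K$. Take $r=K$ and delete the constant coordinate of (14). The items now lie in $\mathbb R^K$, and the scores change only by a constant depending on $\omega$. Choose any $\theta_0$ with distinct scores, and put $P_\omega=H_\omega$ and $P^\circ_\omega=H^\circ_\omega$. By Lemma S7 and (15), condition (12) holds with $B=(C\sqrt T)^T\delta$. Moreover,

$$
E\,\mathrm{Reg}(\prec_0;H_\omega)=P(X_1\prec_0X_2,\ Y_1=1,\ Y_2=0)\ge\frac{1-1/m_0}8-\delta .
$$

Letting $\delta\to0$ and $m_0\to\infty$ in (13) gives $\mathcal E(K,T)\ge1/8$.

Conversely, in any model, the regrets of a fixed ordering and its reverse sum to $E|\eta_Q(X_1)-\eta_Q(X_2)|/2\le1/4$. Choosing between them by a fair coin gives $\mathcal E(K,T)\le1/8$.

**Long lists.** Let $T>K$. For $K\ge2$, take $r=K-1$ in (14). Add a reference item $b=0$, and let $P_0$ give this item with a fair response. Choose $\theta_0$ near $(1,0,\dots,0)$, with distinct scores, so that the reference item is lowest. For $K=1$, use the same reference item, let $H_\omega$ be the point mass at $(b,Y)=(1,0)$, and take $r=0$, $\theta_\omega=-1$, and $\theta_0=1$.

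In both cases, for a rational $p\le1/2$, define

$$
P_\omega=(1-p)P_0+pH_\omega,\qquad P^\circ_\omega=(1-p)P_0+pH^\circ_\omega .
$$

Then $P_\omega$ is compatible with $\theta_\omega$, and $P_\omega^\circ$ is monotone. The reference item is ranked below every item with $\eta=0$, so

$$
\mathrm{Reg}(\prec_0;P_\omega)\ge p(1-p)/4\ge p/8 .
$$

Let $|F|\le1$ on monotone laws. For laws $N_i$ on the nonreference items, define

$$
\Lambda_k(N_1,\dots,N_k)=\binom Tk F(N_1-P_0,\dots,N_k-P_0,P_0,\dots,P_0).
$$

If such a law $P$ is monotone with $\eta\ge1/2$, the polynomial $x\mapsto F((1-x)P_0+xP)$ is bounded by one on $[0,1]$. Its $k$th coefficient is $\Lambda_k(P,\dots,P)$.

V. Markov's inequality bounds the $k$th derivative on $[-1,1]$ of a polynomial of degree at most $T$ by $T^{2k}/\{1\cdot3\cdots(2k-1)\}$ times its supremum norm (Borwein and Erdélyi 1995, Chapter 5). Hence

$$
|\Lambda_k(P,\dots,P)|\le\frac{(2T)^{2k}}{(2k)!}\le\Big(\frac{eT}k\Big)^{2k}.
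$$

By Lemma S7, $|\Lambda_k|\le(CT^2/k^{3/2})^k$ at all point masses, whatever the size of the catalog. Expanding in $p$ and using (15),

$$
|EF(P_\omega)-EF(P^\circ_\omega)|\le\delta\sum_{k=1}^{K-1}(CT^2)^k+2\sum_{k=K}^T\Big(\frac{CpT^2}{k^{3/2}}\Big)^k .
$$

Choose a rational $p$ between $K^{3/2}/(4CT^2)$ and $K^{3/2}/(2CT^2)$, where $C\ge1$, and then choose $\delta$ small. The right side is at most $3$, so (13) gives

$$
\mathcal E(K,T)\ge p/32\ge cK^{3/2}/T^2.
$$

The item factors are fixed throughout each reduction and may be given to the learner. This proves Theorem 2. Corollary 1 follows by solving the bounds of Theorems 1 and 2 for $T$. ∎
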